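# Early-Stopped Value Iteration Can Overfit: Limits of the Model-Based Reduction for Robust Reinforcement Learning under Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning under average reward can be reduced to discounted planning in an estimated model. In the reduction of Roch, Atia and Wang (2025), value iteration is asked only for a policy that is $H$-optimal in that model, where $H$ bounds the robust optimal bias span. We show that value iteration can meet this requirement by memorizing the samples. For unichain problems, small $\epsilon$, and value iteration stopped at its first $H$-optimal greedy policy, we determine the worst-case number of samples per state-action pair needed for an $O(\epsilon)$-optimal policy. **Robustness:** With logarithmic-precision arithmetic, this number is $\tilde\Theta(H^2/\epsilon^2)$ for total variation balls of radius $R\le c/H$, where $c$ is a small constant. It is $\tilde\Theta(H^2/\epsilon^2+RH^3/\epsilon^3)$ for $\chi^2$ balls of any radius. **Precision:** With exact arithmetic and $R=0$, it rises to $\tilde\Theta(H^3/\epsilon^3)$. The lower bounds concern this stopping point, and more accurate planning avoids them.

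## 1. Introduction

Reinforcement learning (RL) agents are often trained in one environment and deployed in a slightly different one. Robust RL guards against the mismatch by optimizing the worst case over a set of transition kernels (Iyengar, 2005). For systems that run indefinitely, the natural objective is the worst-case average reward.

Roch et al. (2025) reduce this objective to a discounted one. Given a bound $H$ on the robust optimal bias span, their Algorithm 1 estimates the nominal kernel and sets $\gamma=1-\epsilon/H$. It then uses value iteration to obtain an $H$-optimal policy of the empirical discounted problem. They state sample bounds of order $H^2/\epsilon^2$ per state-action pair, and attribute the gap to the non-robust rate $H/\epsilon^2$ to loose analysis. Yang et al. (2026) have since given plug-in procedures that attain $\tilde O((H+RH^2)/\epsilon^2)$ for total variation balls of radius $R$.

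The planning tolerance $H$ is a distinctive feature of the original algorithm. It is exactly the accuracy that the reduction needs in the true model. In the empirical model, however, it leaves room for a policy to behave badly on transitions that were never sampled. One might expect value iteration to be too simple to find such a policy. We show that it can find one. Our contributions, for unichain problems and small $\epsilon$, are the following.

**Lower bounds for early-stopped value iteration:** Stopped at its first $H$-optimal greedy policy, the algorithm needs $\Omega(H^2/\epsilon^2)$ samples per pair for every total variation radius $R\le c/H$. This is $H$ times the minimax rate. For $\chi^2$ balls it needs $\Omega(H^2/\epsilon^2+RH^3/\epsilon^3)$, so the stated $\epsilon^{-2}$ guarantee fails for this implementation.

**Dependence on numerical precision:** For ordinary MDPs ($R=0$), each additional bit of precision lets value iteration memorize more. Up to logarithms, the sample complexity is $BH^2/\epsilon^2$ with $B$ bits, for $B$ between a logarithmic threshold and $H/\epsilon$. It is $H^3/\epsilon^3$ in exact arithmetic.

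**Matching upper bounds:** We match the first two bounds at logarithmic precision, and the bounds for $R=0$ in both regimes, up to logarithms. The number of states enters only through logarithms.

## 2. Preliminaries and Problem Formulation

**Robust MDPs.** There are $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, and a nominal kernel $\mathsf P$. The uncertainty set $\mathcal P$ is a product of balls $\mathcal P^a_s$ around the rows $p=\mathsf P^a_s$, of one of two types:

$$\text{(TV)}\quad \tfrac12\|q-p\|_1\le R<1,\qquad\quad \text{(CS)}\quad q\ll p,\ \ \sum_{s'}\frac{(q(s')-p(s'))^2}{p(s')}\le R .$$

Write $\sigma_{s,a}(V)=\min_{q\in\mathcal P^a_s}qV$ and $\mathrm{Sp}(V)=\max V-\min V$. Policies are stationary and deterministic, which loses no optimality here. The robust discounted value solves $V^\pi(s)=r(s,\pi(s))+\gamma\sigma_{s,\pi(s)}(V^\pi)$, and $V^*=\max_\pi V^\pi$.

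**Average reward.** Let $g^\pi_{\mathsf Q}$ and $h^\pi_{\mathsf Q}$ be the gain and bias of $\pi$ under a kernel $\mathsf Q$. The robust gain is $g^\pi=\min_{\mathsf Q\in\mathcal P}g^\pi_{\mathsf Q}$, and $g^*=\max_\pi g^\pi$. We use the setting of Roch et al. (2025), whose Remark 3.3 allows any upper bound on the span.

**Assumption 2.1.** Every policy and every $\mathsf Q\in\mathcal P$ induce a unichain. A number $H\ge1$ is known such that $\mathrm{Sp}(h^{\pi^*}_{\mathsf Q})\le H$ for every optimal policy $\pi^*$ and every $\mathsf Q\in\mathcal P$.

**The algorithm.** Let $\epsilon\le1/2$ and
$$\Gamma=H/\epsilon,\qquad\gamma=1-1/\Gamma .$$
We draw $N$ independent samples from each nominal row. Hats denote quantities defined by the balls around the empirical rows. Call $\pi$ *admissible* if $\|\hat V^*-\hat V^\pi\|_\infty\le H$. This is the requirement in lines 5–6 of the original algorithm.

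Let $\lfloor\cdot\rfloor_B$ round down to a multiple of $2^{-B}$. We always assume $B\ge\log_2(2N\Gamma^2)$, and $B=\infty$ means exact arithmetic.

> **Algorithm 1** Model-based reduction with early-stopped value iteration
> 1. Set $V_0=0$.
> 2. For $t=1,2,\dots$, set $Q_t(s,a)=\lfloor r(s,a)+\gamma\hat\sigma_{s,a}(V_{t-1})\rfloor_B$ and $V_t(s)=\max_aQ_t(s,a)$. Let $\pi_t$ be greedy for $Q_t$, with ties broken in a fixed order.
> 3. Output the first admissible $\pi_t$.

## 3. Lower Bounds for the Model-Based Reduction

The reduction promises accuracy $O(\epsilon)$, so we rule out accuracy $\kappa\epsilon$ for every fixed $\kappa$.

**Theorem 3.1.** *For every $\kappa\ge1$ there is $c_\kappa>0$ with the following property. Let $H\ge1$, $\epsilon\le c_\kappa$ and $N\ge\Gamma$. Suppose that*

$$N\le c_\kappa\Gamma^2\ \text{ and }\ 0\le R\le c_\kappa/H\quad\text{(TV)},\qquad\text{or}\qquad N\le c_\kappa(\Gamma^2+R\Gamma^3)\quad\text{(CS)}.$$

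*Then there are an integer $T$ and a robust MDP satisfying Assumption 2.1, with two actions and $O(\Gamma^2)$ states, such that with probability at least $0.9$,*

$$\pi_T\text{ is admissible},\qquad\text{and}\qquad g^*-g^{\pi_t}>\kappa\epsilon\ \text{ for all }t\le T. \tag{1}$$

*In particular, the output of Algorithm 1 is then not $\kappa\epsilon$-optimal.*

The proof is in the appendix, and its idea is as follows. Each iteration evaluates an empirical row on one vector, and we design the MDP so that these vectors are queries of our choice. In $T\asymp\Gamma$ iterations, value iteration learns which of about $\Gamma$ rare successors of one state were sampled. The policy $\pi_T$ enters a trap of cost $\Theta(H)$ from exactly the unsampled ones.

Starting from that state, the empirical model never reaches these successors. Their true probability is about $\Gamma/N$, and a $\chi^2$ adversary adds about $\sqrt{R\Gamma/N}$. The loss is of order $\epsilon$ or more once this probability is of order $1/\Gamma$.

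One real number can also carry the answers to many queries, and value iteration can unpack them.

**Theorem 3.2.** *Let $R=0$. For every $\kappa\ge1$ there is $c_\kappa>0$ such that the conclusion of Theorem 3.1 holds, with $\Gamma^{O(1)}$ states, whenever $H\ge1$, $\epsilon\le c_\kappa$ and*

$$\Gamma\le N\le c_\kappa\,\Gamma^2\min\{B,\Gamma\}/\log^2\Gamma .$$

**Remark 3.3.** Theorem 4.4 of Roch et al. (2025) asserts that $\tilde O((1+R)\Gamma^2)$ samples per pair suffice for CS balls. For fixed $R>0$ and $\epsilon\to0$, Theorem 3.1 shows that this fails for an implementation that meets their specification. The discrepancy arises because their proof treats the output as exactly optimal in the empirical model, for example in their (166). Our results do not affect their reduction theorem for the true model.

## 4. Matching Sample Complexity

We now show that the rates of Section 3 are tight up to logarithms. Let $\delta\in(0,1)$ and $L=\log(2SAN\Gamma/\delta)$, and let $C$ denote a sufficiently large absolute constant.

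**Theorem 4.1.** *Under Assumption 2.1, the output $\hat\pi$ of Algorithm 1 satisfies $g^*-g^{\hat\pi}\le62\epsilon$ with probability at least $1-\delta$ in each of the following cases:*

$$\begin{aligned}
N&\ge CBL\,\Gamma^2&&\text{(TV, }B<\infty),\\
N&\ge CBL\,(\Gamma^2+R\Gamma^3)&&\text{(CS, }B<\infty),\\
N&\ge CL^3\,\Gamma^3&&(R=0,\ B=\infty).
\end{aligned}$$

The theorem follows from a bound in terms of how much the planner can learn about a single row.

**Proposition 4.2.** *Let Assumption 2.1 hold, and let $\hat\pi$ be an admissible policy chosen from the data. Suppose that for each $(s,a)$ there is a set $\mathcal W_{s,a}$ of at most $e^\Lambda$ vectors, determined by the samples of the other pairs, that always contains a vector within $2\epsilon$ of $\hat V^{\hat\pi}$ in sup norm. If*

$$N\ge C\big(L\Gamma^2+(\Lambda+L)(\Gamma+R\Gamma^2)\big), \tag{2}$$

*then $g^*-g^{\hat\pi}\le62\epsilon$ with probability at least $1-\delta$, for either type of ball.*

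The proposition also shows that a smaller planning tolerance restores the rate in Remark 3.3.

**Corollary 4.3.** *Under Assumption 2.1, if $\|\hat V^*-\hat V^{\hat\pi}\|_\infty\le\epsilon$, then $N\ge CL(1+R)\Gamma^2$ suffices for the same conclusion.*

Exact value iteration reaches this tolerance in $O(\Gamma\log\Gamma)$ iterations. We do not claim that the rate in Corollary 4.3 is optimal.

## 5. Related Work

### 5.1. Comparison with Prior Art

Yang et al. (2026) determine the minimax rate for TV balls. It is $\tilde\Theta((H+RH^2)/\epsilon^2)$ per pair when only the robust span is bounded. That result concerns the best possible algorithm. Theorem 3.1 shows that, for $R\le c_\kappa/H$, no sharper analysis can bring Algorithm 1 to this rate.

For ordinary discounted MDPs, Agarwal et al. (2020) allow a planning error $\epsilon_{\rm opt}$ at an additive cost of $9\epsilon_{\rm opt}/(1-\gamma)$, which is vacuous at $\epsilon_{\rm opt}=H$. Yin and Wang (2021) study inexact planning over finite horizons and suggest early stopping as an application, with a tolerance that shrinks with $S$. Their lower bound concerns the uniform evaluation of all policies. Neither work shows that the iterates of a standard planner overfit. To our knowledge, our lower bounds are the first of this kind for value iteration.

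### 5.2. Other Related Work

**Robust average reward.** Wang et al. (2023a;b) develop the robust Bellman theory. Roch et al. (2026) and Lu et al. (2026) give finite-sample guarantees for other algorithms or under other chain assumptions.

**Overfitting by optimizers.** Jiang et al. (2015) and Arumugam et al. (2018) restrict planning in order to reduce overfitting. In our examples, further planning removes it. The idea of making an optimizer memorize its sample comes from lower bounds for gradient descent (Amir et al., 2021; Livni, 2024).

**Techniques.** The description-length argument comes from adaptive data analysis (Dwork et al., 2015). We decouple one row as in Agarwal et al. (2020), with one scalar per stage as in Cui and Yang (2020). Separating a fixed value function from a correction term follows Azar et al. (2017). Bit extraction and region counting follow Bartlett et al. (1998), and the folding map is the one used by Telgarsky (2016).

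## 6. Conclusion

A planning tolerance that is sufficient in the true model can be statistically expensive in the empirical one, even for plain value iteration. We determined this cost up to logarithms in the regimes above. Our lower bounds do not cover stopping rules based on the Bellman residual. The tight rates in exact arithmetic for $R>0$ also remain open.

# Appendix

## 7. Preliminary Lemmas

**Lemma 7.1.** *Under Assumption 2.1, $\min V^\pi\le\Gamma g^\pi\le\max V^\pi$ for every $\pi$, and $\|V^*-\Gamma g^*\|_\infty\le H$.*

*Proof.* For each kernel $\mathsf Q$, the number $\Gamma g^\pi_{\mathsf Q}$ is the stationary mean of the discounted value of $\pi$ under $\mathsf Q$. That value is at least $V^\pi$, with equality for a worst-case kernel. This gives the first claim.

For compact unichain models, the equation $g^*+h(s)=\max_a\{r(s,a)+\sigma_{s,a}(h)\}$ has a solution, and its greedy policy is optimal (Wang et al., 2023a;b). Up to a constant, $h$ is the bias of that policy under a minimizing kernel. We may therefore take $0\le h\le H$. Then $\Gamma g^*+h$ is a supersolution of the discounted optimality equation, and $\Gamma g^*+h-H$ is a subsolution. Hence $V^*$ lies between them. ∎

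We next put the two types of ball in a common form. For a row $p$, define
$$\begin{aligned}
\rho(J)&=\max\{qJ:\ q\text{ in the ball around }p\},&\beta&=\gamma&&\text{(CS)},\\
\rho(J)&=\max\{qJ:\ q\text{ a distribution},\ q\le p/(1-R)\},&\beta&=\gamma(1-R)&&\text{(TV)}.
\end{aligned}$$
The TV ball consists exactly of the mixtures $(1-R)q+Rq'$ with $q\le p/(1-R)$ and $q'$ arbitrary. So, in both cases,
$$-\gamma\sigma(-J)=\beta\rho(J)+(\gamma-\beta)\max J. \tag{3}$$
The map $\rho$ is monotone, positively homogeneous, and commutes with adding constants. It satisfies $\rho(J)\ge pJ$ and depends only on the values of $J$ on the support of $p$.

**Lemma 7.2.** *Write $r=\frac12-c$.*

*(i) In exact arithmetic, $Q_t$ equals a scalar minus $C_t$, where*
$$J_0=0,\qquad C_t(s,a)=c(s,a)+\beta\hat\rho_{s,a}(J_{t-1}),\qquad J_t(s)=\min_aC_t(s,a).$$

*(ii) Let $J^\pi$ solve $J^\pi(s)=c(s,\pi(s))+\beta\rho_{s,\pi(s)}(J^\pi)$. Then*
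$$V^\pi=\Gamma/2-J^\pi-\Gamma(\gamma-\beta)\max J^\pi. \tag{4}$$
*The same identity holds in the empirical model.*

*Proof.* The last term of (3) is the same for all $(s,a)$, which gives (i) by induction. By (3), the right side of (4) solves the equation that defines $V^\pi$. ∎

## 8. Proof of Theorem 3.1

### 8.1. The Construction

Choose $\eta>0$ small in terms of $\kappa$, and then $c_\kappa$ small in terms of $\eta$. Put $T_1=\lfloor\eta\Gamma\rfloor$. Set $T=T_1$, except for TV balls with $R>1/(20T_1)$, where we set $T=\lfloor1/(20R)\rfloor$.

Then $H\le T\le\eta\Gamma$, and $T$ exceeds any required absolute constant. Also $\beta^T\ge1/2$, and $RT\le1/20$ in the TV case. Let
$$Z=H/1500,\qquad\nu=\epsilon/48 .$$
We specify costs $c=\frac12-r$. Unspecified costs are zero.

**Tapes.** A *tape showing $f$* is a deterministic path of $T$ transitions whose $k$th cost is $\beta^{1-k}(f(k)-f(k-1))$, where $f(0)=0$. The action that starts the tape has $C_t=f(t)$ for $1\le t\le T$, wherever the tape ends.

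**States.** Fix $n$ *leaves* and queries $\phi_1,\dots,\phi_M\in[0,1]^n$, with $M\le T/2$. The MDP has the following parts.

- There are two *corridors*, each a deterministic path of $T$ transitions. Corridor 0 is free. Corridor 1, the *trap*, costs $Z/T$ per step. Its discounted cost is $z=(Z/T)\sum_{k=0}^{T-1}\beta^k\in[Z/2,Z]$.
- The *hub* $x$ moves at random to a leaf or to a state $w$. In Part 2 it may also move to an absorbing state $o$ of cost zero.
- At $w$, the action *continue* costs $\nu$ and leads to $x$. The action *detour* starts a tape to the trap, showing $0$ for $t<T$ and $3\nu$ at $t=T$.
- Leaf $i$ starts a tape to a decision state $d_i$. It shows $\nu\beta^t\phi_t(i)$ for $t\le M$ and $0$ afterwards.
- At $d_i$, action $b\in\{0,1\}$ leads to a gate $G_i^b$.
- At $G_i^b$, the action *exit* starts a tape to corridor $b$. It shows $3\nu$ at $T-1$, $-3\nu$ at $T$, and $0$ earlier. The action *read* enters a private circuit.

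**Circuits.** Extend each query by zero outside the leaves, and let $u_j=\hat\rho_x(\phi_j)$ be its *answer*. A circuit has inputs $u_1,\dots,u_M$ and depth at most $T/4$. Each operation adds a constant, takes the minimum of two values, or applies $\hat\rho$ for a random transition to two values. The absolute values of the constants along any path must sum to at most 1.

We realize a circuit with one state per operation, and with transitions running from the output towards the inputs. A minimum is a choice between two actions. We insert free states so that every circuit state has a fixed distance from the gate, and so that input $u_j$ is an arrival at $x$ at distance $T-2-j$. Adding $\theta$ at distance $k$ is realized by the cost $\nu\beta^{T-1-k}\theta$. Let $\psi_i^b$ be the output of the circuit at $G_i^b$.

**Second actions.** A state with a single deterministic action repeats it. At a random state, the second action has the same nominal row and costs $4\nu$ more. Answers and sample counts always refer to the first action.

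**Lemma 8.1.** *Suppose that $|\psi_i^1-\psi_i^0|\ge\Delta$ for all $i$, where $0<\Delta\le1$ and $2^{-B}\le\Delta/\Gamma^2$. Then $\pi_t$ takes the detour for every $t<T$. The policy $\pi_T$ uses the first action at $x$, continues at $w$, and exits at every gate. It sends to the trap exactly the leaves in*
$$\mathcal B=\{i:\psi_i^1<\psi_i^0\}.$$

*Proof.* First use exact arithmetic. By induction, $J_t(x)\in[0,\nu]$ for $t\le T$, and $J_t(w)=0$ for $t<T$. Indeed, *continue* has $C_t\in[\nu,2\nu]$, so it loses to *detour* before iteration $T$ and wins at iteration $T$. Up to iteration $T$, all circuit values lie in $[-\nu,2\nu]$. Hence second actions at random states are never greedy.

For $j\le M$ we have $J_{j+1}(x)=\nu\beta^{j+1}u_j$. By induction from the inputs, a circuit state at distance $k$ has $J_{T-1-k}$ equal to $\nu\beta^{T-1-k}$ times the value of its operation.

At iteration $T-1$ each gate prefers *read*, so $J_{T-1}(G_i^b)=\nu\beta^{T-1}\psi_i^b$. Thus $C_T(d_i,b)=\nu\beta^T\psi_i^b$. At iteration $T$ each gate prefers *exit*.

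Every choice in the statement has margin at least $\nu\Delta/2\ge\Delta/(96\Gamma)$. Rounding lowers each entry of $Q_t$ by at most $t2^{-B}\le\eta\Delta/\Gamma$, so it changes none of these choices. ∎

**Removing the small costs.** Call all costs introduced so far, other than those of the trap, *signal costs*. Each has absolute value at most $12\nu=\epsilon/4$. Deleting them changes gains by at most $\epsilon/4$ and discounted values by at most $H/4$.

Keep the policies $\pi_t$ fixed, and delete the signal costs. Let $\pi^\circ$ continue at $w$, choose 0 at every $d_i$, and exit at every gate. To prove (1), it suffices to show in this simplified model that
$$\hat V^\pi-\hat V^{\pi_T}\le H/2\ \text{ for all }\pi,\qquad g^{\pi^\circ}-g^{\pi_t}\ge(\kappa+1)\epsilon\ \text{ for all }t\le T. \tag{5}$$

**Lemma 8.2.** *Suppose that all non-signal costs lie in $[0,2Z/T]$. Suppose also that, under every policy and every kernel in $\mathcal P$, one fixed state is reached from every state within $6T$ steps with probability at least $1/40$. Then rewards lie in $[0,1]$ and Assumption 2.1 holds, with or without the signal costs.*

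*Proof.* Rewards lie in $[0,1]$ because $T\ge H$. A state reachable from everywhere makes the chain a unichain, and its expected hitting time is at most $240T$. The rewards have span at most $2Z/T+\epsilon/2\le3Z/T$. So every bias differs from its value at that state by at most $720Z$, and has span at most $1440Z\le H$. ∎

### 8.2. Part 1: CS Balls and Small TV Balls

Here $T=T_1$. Both corridors end at $x$. The hub gives probability $1/(100\max\{N,n\})$ to each leaf and the rest to $w$.

Every nominal path reaches $x$ within $3T+1$ steps. A CS kernel uses only nominal edges, and a TV kernel leaves them with probability at most $R$ per step. Hence Lemma 8.2 applies. By Markov's inequality, at least half of the leaves are unsampled with probability at least $0.98$.

**Lemma 8.3.** *Suppose that $N\le nT/200$, or that the balls are CS balls and $N\le nRT^2/400$. If the conclusion of Lemma 8.1 holds, $\mathcal B$ is the set of unsampled leaves, and $|\mathcal B|\ge n/2$, then (5) holds.*

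*Proof.* Under $\pi_T$, no empirical path from $x$ enters the trap. Thus $\hat J^{\pi_T}(x)=0$ and $\max\hat J^{\pi_T}=z$. Every policy has $\hat J^\pi\ge0$ and $\max\hat J^\pi\ge z$. By (4), $\hat V^\pi-\hat V^{\pi_T}\le z\le H/2$.

Let $b\ge n/(200\max\{N,n\})$ be the nominal probability of $\mathcal B$. If $b\ge1/T$, let $q$ be the nominal hub row. Otherwise $N>nT/200$, so we are in the CS case and $b\ge2/(RT^2)$. In that case, rescale the row on $\mathcal B$ and on its complement to obtain $q$ with $q(\mathcal B)=1/T$. Its divergence from the nominal row is
$$\frac{(1/T-b)^2}{b(1-b)}\le\frac{2}{T^2b}\le R .$$
In both cases $q(\mathcal B)\ge1/T$, and the leaves have total mass at most $2q(\mathcal B)$.

Use $q$ at the hub and nominal rows elsewhere. Under $\pi_T$, a return to $x$ takes 2 steps through $w$ and $3T+2$ steps through a leaf. The average cost is therefore at least
$$\frac{q(\mathcal B)Z}{2+2q(\mathcal B)(3T+2)}\ge\frac Z{9T}.$$
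For $t<T$, use the nominal kernel. A return to $x$ takes at most $3T+2$ steps and crosses the trap with probability at least $0.99$. The same lower bound follows.

Under any CS kernel, $\pi^\circ$ has average cost zero. For a TV kernel, write each row as $(1-R)q+Rq'$, as in Section 7. Between two uses of a component $q'$, the policy $\pi^\circ$ crosses the trap at most once. Its average cost is thus at most $RZ\le Z/(20T)$. Therefore $g^{\pi^\circ}-g^{\pi_t}\ge Z/(20T)\ge(\kappa+1)\epsilon$ for small $\eta$. ∎

Now take $n=\lfloor T/4\rfloor$. The bound on $N$ in Theorem 3.1 implies one of the two bounds in Lemma 8.3. Let $\phi_i$ be the indicator of leaf $i$, and let $\phi_{n+1}=0$. Then $u_i=0$ if leaf $i$ is unsampled, and $u_i\ge1/N$ otherwise. Use the circuits
$$\psi_i^1=u_i,\qquad\psi_i^0=u_{n+1}+\tfrac1{2N}=\tfrac1{2N}.$$
Lemma 8.1 applies with $\Delta=1/(2N)$, and $\mathcal B$ is the set of unsampled leaves. Lemma 8.3 completes this part.

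### 8.3. Part 2: Larger TV Balls

Here $R>1/(20\eta\Gamma)$ and $1/21\le RT\le1/20$. Value iteration will now compare sample counts within pairs of leaves.

Take $m=\lfloor T/8\rfloor$ pairs of leaves. The hub gives probability $R/m$ to each leaf, $2R$ to $o$, and $1-4R$ to $w$. Both corridors end at $o$. We add two more paths of $T$ transitions, which no nominal transition enters:

- The *ramp* costs $Z/T$ per step and ends at $x$.
- The *floor* ends at $o$. It has a constant cost per step and discounted cost $z+\beta^Ty_0$, where $y_0\in[0,z]$ is fixed below.

**Step 1: the assumption.** Fix a policy and a kernel. From any state, $\{x,o\}$ is reached within $3T+1$ steps with probability at least $4/5$. The hub gives mass at least $R$ to $o$ and at least $1-5R$ to $w$.

If the policy takes the detour, $o$ is reached from $x$ within $2T+1$ steps with probability at least $4/5$. If it continues, $o$ is reached from $x$ within $2T$ steps with probability at least $TR(1-6R)^T\ge1/30$. Hence Lemma 8.2 applies.

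**Step 2: the memorized set.** Let $\phi_i$ be the indicator of leaf $i$. For each pair $(i,i')$, use
$$\psi_i^1=\psi_{i'}^0=u_i,\qquad\psi_i^0=\psi_{i'}^1=u_{i'}+\tfrac1{2N}.$$
Put $\tau=\min\{2R,\sqrt{2Rm/N}\}$. Let $Y$ be the difference of the two counts in a pair, and let $\Sigma$ be the sum of $|Y|$ over all pairs.

With $\lambda=2NR/m$, we have $\mathbb EY^2=\lambda$ and $\mathbb EY^4\le\lambda+3\lambda^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\tfrac12\min\{\lambda,\sqrt\lambda\},\qquad\text{so}\qquad\mathbb E\Sigma/N\ge\tau/2 .$$
Replacing one sample changes $\Sigma$ by at most the number of leaves among the old and new samples. By the Efron–Stein inequality, $\mathrm{Var}(\Sigma/N)\le4R/N$. The empirical masses of $w$ and of the set of leaves obey the same variance bound.

The ratio $\tau^2/(4R/N)=\min\{NR,m/2\}$ is as large as we wish, since $NR\ge1/(20\eta)$. By Chebyshev's inequality, all three quantities are within $\tau/100$ of their means with probability at least $0.9$. We work on this event.

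The answer $u_i$ is the empirical mass of leaf $i$ divided by $1-R$. So Lemma 8.1 applies with $\Delta=1/(2N)$, and $\mathcal B$ contains exactly one leaf of smallest count from each pair. The true and empirical masses of $\mathcal B$ are
$$b=R,\qquad\hat b\le\tfrac12\big(2R+\tfrac\tau{100}\big)-\tfrac12\big(\tfrac\tau2-\tfrac\tau{100}\big)\le R-\tfrac\tau5 .$$

**Step 3: the value at the hub.** Under $\pi_T$, the state $o$ and the leaves outside $\mathcal B$ have value zero. Their mass is at least $R$ in both models, so $\beta\rho(J^{\pi_T})=\gamma pJ^{\pi_T}$ for the hub row $p$, and likewise with hats. Put $z'=\gamma\beta^{2T+1}z$. Solving the equations at $x$ and $w$ gives
$$y:=J^{\pi_T}(x)=\frac{z'R}{1-\gamma\beta(1-4R)},\qquad\hat J^{\pi_T}(x)=\frac{z'\hat b}{1-\gamma\beta\,\hat p(w)} .$$
The first denominator lies in $[4R,6R]$, so $z'/6\le y\le z'/4$. The second is smaller than the first by at most $\tau/100$. Hence
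$$\hat J^{\pi_T}(x)\le y\,\frac{1-\tau/(5R)}{1-\tau/(400R)}\le y\Big(1-\frac\tau{6R}\Big)=:y_0 .$$
This fixes $y_0$, which does not depend on the data. For $t<T$, the detour gives $J^{\pi_t}(x)\ge\beta(1-4R)\beta^Tz\ge y$. Also $J^{\pi^\circ}(x)=0$.

**Step 4: proof of (5).** Under any policy, states outside the ramp and the floor have value at most $z$, since the trap is crossed at most once. Along the ramp the value is largest at the start, because $J^\pi(x)\le z\le Z/(T(1-\beta))$. Thus, in both models,
$$\max J^\pi=z+\beta^T\max\{y_0,J^\pi(x)\}\le2Z .$$
By Step 3, $\pi_T$ minimizes $\max\hat J^\pi$. So (4) gives $\hat V^\pi-\hat V^{\pi_T}\le2Z\le H/2$.

By (4) and Lemma 7.1, $\frac12-\gamma R\max J^\pi-g^\pi\in[0,\epsilon]$. Hence, for all $t\le T$,
$$g^{\pi^\circ}-g^{\pi_t}\ge\gamma R\beta^T(y-y_0)-\epsilon=\gamma\beta^Ty\tau/6-\epsilon .$$
The factor $\gamma\beta^Ty$ is at least an absolute constant times $H$. Since $Rm\ge1/200$ and $N\le c_\kappa\Gamma^2$,
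$$\tau\ge\frac{\min\{\eta^{-1},c_\kappa^{-1/2}\}}{10\Gamma}.$$
The gap is therefore at least $(\kappa+1)\epsilon$ for small $\eta$ and $c_\kappa$. This proves Theorem 3.1. ∎

## 9. Proof of Theorem 3.2

We use Part 1 with more leaves. Let $\ell=\lceil\log_24N\rceil=O(\log\Gamma)$ and $m=\lfloor T/4\rfloor$. Let $K=\lfloor c_0\min\{B,T\}/\ell^2\rfloor$ for a small absolute constant $c_0$.

If $K=0$, the claim follows from Theorem 3.1 after decreasing $c_\kappa$. Otherwise take $n=mK$ leaves, indexed by $(j,k)$ with $j\le m$ and $k\le K$. Then $N\le nT/200$. By Lemmas 8.1 and 8.3, it suffices to build circuits that detect the unsampled leaves.

**Step 1: encoding.** Let $\phi_j$ equal $2^{-\ell k}$ at leaf $(j,k)$, for each $k$, and zero at the other leaves. Let $\phi_{m+1}=0$. If $n_{jk}$ are the sample counts, then $Nu_j=\sum_kn_{jk}2^{-\ell k}\le1/4$.

Write $\langle v\rangle$ for the distance from $v$ to the nearest integer. Since the counts sum to at most $2^\ell/4$,
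$$\big\langle2^{\ell(k-1)}Nu_j\big\rangle=\sum_{k'\ge k}n_{jk'}2^{-\ell(k'-k+1)}\ \begin{cases}\ge2^{-\ell}&\text{if }n_{jk}>0,\\ \le2^{-\ell-2}&\text{if }n_{jk}=0.\end{cases} \tag{6}$$

**Step 2: exact averaging from sampled rows.** Given values with $|X-Y|\le\alpha$, we compute $\mathrm{av}(X,Y)=X+(Y-X)/N$ exactly. Take $T^7$ random states, each leading to the value $Y-\alpha$ with probability $T^{-6}/N$ and to $X$ otherwise. Take their minimum with a binary tree, and add $\alpha/N$.

Since $Y-\alpha\le X$, the minimum is attained where the rare transition was sampled most often. If that largest count is exactly 1, the result is $\mathrm{av}(X,Y)$. This fails with probability at most $e^{-T}+T^{-5}$. We use at most $T^3$ such operations, so all are exact with probability at least $0.99$.

**Step 3: folding.** Suppose that $X-Y=\alpha\langle v\rangle$. Put $Y'=Y+\alpha/4$ and
$$X^+=\min\{X,Y'\}+\frac\alpha{4N},\qquad Y^+=\min\{\mathrm{av}(X,Y'),\mathrm{av}(Y',X)\}.$$
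Then $Y^+=\min\{X,Y'\}+|X-Y'|/N$, so
$$X^+-Y^+=\frac\alpha N\Big(\frac14-\Big|\langle v\rangle-\frac14\Big|\Big)=\frac\alpha{2N}\langle2v\rangle .$$
A fold has depth $O(\log T)=O(\ell)$. The absolute values of the constants along any path through it sum to at most $2\alpha$.

**Step 4: decoding.** For leaf $(j,k)$, start from $X=u_j$, $Y=u_{m+1}=0$, $\alpha=1/N$ and $v=Nu_j$. Apply $\ell(k-1)$ folds. With the final $X$, $Y$ and $\alpha$, set
$$\psi^1=X,\qquad\psi^0=Y+\alpha2^{-\ell-1}.$$
By (6), $\psi^1<\psi^0$ exactly when the leaf is unsampled. The margin is at least $\alpha2^{-\ell-2}\ge2^{-\ell^2K}=:\Delta$.

For small $c_0$, the depth $O(\ell^2K)$ is at most $T/4$, and $2^{-B}\le\Delta^2\le\Delta/\Gamma^2$. The constants along any path total at most $5/N\le1$ in absolute value. Hence Lemmas 8.1 and 8.3 give (1) with probability at least $0.97$. ∎

## 10. Proof of Theorem 4.1

### 10.1. Proof of Proposition 4.2

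Write $U=V^*$, so $\mathrm{Sp}(U)\le2H$ by Lemma 7.1. Put $v_0=H\sqrt{R+1/\Gamma}$, and let $\mathrm{sd}_p$ denote standard deviation under $p$.

**Step 1: concentration.** Let $[W]_\alpha=\min\{W,\alpha\}$. The dual formulas (Iyengar, 2005; Shi et al., 2023) express $\sigma(W)$, for a row $p$, as the maximum over $\alpha\in[\min W,\max W]$ of
$$p[W]_\alpha-R(\alpha-\min W)\quad\text{(TV)},\qquad p[W]_\alpha-\sqrt R\,\mathrm{sd}_p[W]_\alpha\quad\text{(CS)}.$$
In both cases,
$$|\hat\sigma(W)-\sigma(W)|\le\max_\alpha\Big\{|(\hat p-p)[W]_\alpha|+\sqrt R\,\big|\mathrm{sd}_{\hat p}[W]_\alpha-\mathrm{sd}_p[W]_\alpha\big|\Big\}.$$

Fix $(s,a)$ and condition on the other samples. Consider the vectors $W=U-D$ in $\mathcal W_{s,a}\cup\{U\}$ with $\|D\|_\infty\le4H$. Restricting $\alpha$ to a grid of $O(N)$ points with mesh $H/N$ costs $O((1+\sqrt R)H/N)$. Write
$$[W]_\alpha=[U]_{\alpha+pD}-pD+f_\alpha,\qquad\text{where }|f_\alpha|\le|D-pD| .$$
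Let $\theta=\sqrt{(\Lambda+L)/N}$. With probability at least $1-\delta/(SA)$, the following three bounds hold for all these $W$ and all grid points.

- The Dvoretzky–Kiefer–Wolfowitz inequality, integrated over the range of $U$, gives $\sup_{\alpha'}|(\hat p-p)[U]_{\alpha'}|=O(H\sqrt{L/N})$.
- Bernstein's inequality gives $|(\hat p-p)f_\alpha|=O(\theta\,\mathrm{sd}_pD+H\theta^2)$.
- For a variable of range 1, the empirical and true standard deviations differ by $O(\sqrt{\log(2/\delta')/N})$ with probability $1-\delta'$ (Maurer and Pontil, 2009, Theorem 10). This gives $|\mathrm{sd}_{\hat p}[W]_\alpha-\mathrm{sd}_p[W]_\alpha|=O(H\theta)$.

By (2) and a union bound, with probability at least $1-\delta$,
$$|\hat\sigma(W)-\sigma(W)|\le\epsilon\,(1+\mathrm{sd}_pD/v_0) \tag{7}$$
for all pairs and all these $W$. We work on this event.

Taking $D=0$ in (7) and using contraction gives $\|\hat V^*-U\|_\infty\le H$. From now on let $W=\hat V^{\hat\pi}$ and $D=U-W$. Admissibility gives $\|D\|_\infty\le2H$.

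At each state $s$, use the row $p$ of $(s,\hat\pi(s))$. Put $v(s)=\mathrm{sd}_pD$ and $e(s)=|\hat\sigma(W)-\sigma(W)|$. Apply (7) to a vector within $2\epsilon$ of $W$. Since $\epsilon\le v_0$, we obtain
$$e\le7\epsilon+\epsilon v/v_0 . \tag{8}$$

**Step 2: the correction $D$ has small variance.** Every $q$ in the ball around $p$ satisfies
$$|qD-pD|\le\sqrt R\,v+4RH,\qquad v^2\le2\,\mathrm{Var}_qD+16RH^2 . \tag{9}$$
The first bound is immediate for TV and follows from Cauchy–Schwarz for CS. For the second, let $X=(D-qD)^2\le16H^2$, so that $v^2\le pX$. For TV, $pX\le qX+16RH^2$. For CS,
$$pX\le qX+4H\sqrt{R\,pX}\le qX+\tfrac12pX+8RH^2 .$$

Since $\sigma$ is superadditive,
$$U\ge r+\gamma\sigma(U)\ge r+\gamma\sigma(W)+\gamma\sigma(D)\ge W-e+\gamma\sigma(D).$$
Hence $\sigma(D)\le D+e+2\epsilon$. Let $\mathsf Q$ be a true worst-case transition matrix for $\hat\pi$, so that $V^{\hat\pi}=r+\gamma\mathsf QV^{\hat\pi}$. By (8) and (9),
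$$\mathsf QD\le D+\xi,\qquad\xi:=e+2\epsilon+2\sqrt R\,v+8RH,\qquad H\xi\le9v_0^2+3v_0v .$$

Put $F=2H-D\in[0,4H]$. Then $\mathsf QF\ge\max\{F-\xi,0\}$, so $(\mathsf QF)^2\ge F^2-8H\xi$. Therefore
$$\mathrm{Var}_{\mathsf Q}D\le\mathsf Q(F^2)-F^2+8H\xi .$$
Fix a state $s_0$, and let $\mu$ be the row of $(1-\gamma)(I-\gamma\mathsf Q)^{-1}$ at $s_0$. This distribution satisfies $\mu\mathsf Q-\mu=(1-\gamma)(\mu\mathsf Q-\mathbf 1_{s_0})$. Hence $\mu(\mathsf Q(F^2)-F^2)\le16H^2/\Gamma$. With (9), we get
$$\mu(v^2)\le176v_0^2+48v_0\sqrt{\mu(v^2)} .$$
It follows that $\mu v\le\sqrt{\mu(v^2)}\le52v_0$.

**Step 3: summing up.** By (8), $\mu e\le59\epsilon$. Also $W\le r+\gamma\mathsf QW+e$, so $(W-V^{\hat\pi})(s_0)\le\Gamma\mu e\le59H$. Since $s_0$ was arbitrary,
$$V^{\hat\pi}\ge U-61H\ge\Gamma g^*-62H .$$
Lemma 7.1 gives $g^{\hat\pi}\ge g^*-62\epsilon$. ∎

### 10.2. Counting the Possible Outputs

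**The stopping time.** By (3),
$$\mathrm{Sp}(Q_t-\hat Q^*)\le\beta\,\mathrm{Sp}(V_{t-1}-\hat V^*)+2^{-B}.$$
Also $\mathrm{Sp}(V_t-\hat V^*)\le\mathrm{Sp}(Q_t-\hat Q^*)$, so $\mathrm{Sp}(Q_t-\hat Q^*)\le\Gamma(\beta^t+2^{-B})$. This span bounds $\hat V^*(s)-\hat Q^*(s,\pi_t(s))$ at every state. By contraction,
$$\|\hat V^*-\hat V^{\pi_t}\|_\infty\le\Gamma^2(\beta^t+2^{-B}).$$
The algorithm therefore stops by iteration $T_0=\lceil\log(2\Gamma^2)/(1-\beta)\rceil$.

**The policies.** Fix $(s,a)$ and the samples of the other pairs. The first $T_0$ iterations are then determined by the $T_0$ numbers $Q_1(s,a),\dots,Q_{T_0}(s,a)\in[0,\Gamma]$. For finite $B$, there are at most $(1+2^B\Gamma)^{T_0}$ such sequences.

For $B=\infty$ and $R=0$, treat these numbers as free variables. Once $\pi_1,\dots,\pi_{t-1}$ are fixed, every entry of $Q_t$ is affine in them. The policy $\pi_t$ is determined by the signs of at most $SA^2$ differences of entries. Since $k$ affine functions on $\mathbb R^{T_0}$ have at most $(2k+1)^{T_0}$ sign patterns, there are at most $(2SA^2+1)^{T_0^2}$ sequences of policies.

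In both cases, each sequence contributes at most $T_0$ candidate outputs.

**The values.** For a candidate $\pi$, let $W_{\pi,u}$ solve the empirical evaluation equations with the equation at $s$ replaced by $W(s)=u$. This vector does not depend on the samples of $(s,a)$. It is 1-Lipschitz in $u$, and it equals $\hat V^\pi$ at $u=\hat V^\pi(s)$.

Let $\mathcal W_{s,a}$ consist of the vectors $W_{\pi,u}$ for all candidates $\pi$ and all multiples $u$ of $\epsilon$ in $[0,\Gamma]$. There are at most $2\Gamma^2$ such multiples. Proposition 4.2 applies with
$$\Lambda=O\Big(\frac{BL}{1-\beta}\Big)\quad(B<\infty),\qquad\quad\Lambda=O(L^3\Gamma^2)\quad(B=\infty,\ R=0).$$
For CS balls, $1-\beta=1/\Gamma$. For TV balls, $1-\beta\ge(1+R\Gamma)/(2\Gamma)$. Substituting into (2) gives the three bounds of Theorem 4.1. ∎

### 10.3. Proof of Corollary 4.3

Replace the empirical optimality equation at $s$ by $W(s)=u$, and let $u$ range over the same grid. This gives at most $2\Gamma^2$ vectors that do not depend on the samples of $(s,a)$. One of them is within $\epsilon$ of $\hat V^*$, and hence within $2\epsilon$ of $\hat V^{\hat\pi}$. Since $\epsilon\le H$, the policy $\hat\pi$ is admissible. Proposition 4.2 with $\Lambda=\log(2\Gamma^2)$ completes the proof. ∎
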